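# OPTIMAL RATES FOR VARIANCE DIRECTIONS IN FUNCTION-ON-FUNCTION DIMENSION REDUCTION FROM RESPONSE INNER PRODUCTS

Claude

*Autonomous unpublished manuscript*

Nested-kernel methods for function-on-function sufficient dimension reduction, including the average Fréchet derivative estimator of Lee and Li (2022), use the response curves only through their inner products. We ask how accurately any such method can estimate the directions of the predictor that govern the scale of a Gaussian error process. For every error covariance operator, we prove a minimax lower bound in which the sample size $n$ is multiplied by an explicit effective dimension of the error. The main tool is an information inequality for compound Wishart matrices. When the error eigenvalues decay polynomially, we construct an estimator that attains the bound. It requires a sufficiently smooth, nondegenerate link that is bounded away from zero, and density conditions on the predictor, but no linearity condition. The optimal rate is then exactly the square of the classical minimax rate of functional dimension reduction. For no fixed Gaussian error in a fixed response space can this rate be improved, for all large $n$, by more than a logarithmic factor. Under the same conditions on the link and the predictor, we also treat responses with conditional mean zero that are observed at $m$ time points, with an unknown nonsingular error covariance. There the minimax rate over all estimators is the classical rate with $n$ replaced by $n\min(m,n)$.

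*MSC2020 subject classifications.* 62B05, 62C20, 62G20, 62R10.

*Key words and phrases.* Compound Wishart matrix, effective rank, function-on-function regression, minimax lower bound, nested kernel, variance directions.

## 1. Introduction.

The goal of sufficient dimension reduction (SDR) is to find a few linear functionals of a predictor $X$ that determine the conditional law of a response $Y$ (Li (1991)). Ferré and Yao (2003) took the predictor to be a function, and Li and Song (2017) developed a nonlinear theory in which the response is a function too. Lee and Li (2022) studied linear reduction in this function-on-function setting. They estimated the directions by averaging the Fréchet derivatives of a kernel regression fit, and obtained convergence rates without the linearity or constant variance conditions. To distinguish the central subspace from the central mean subspace, their Example 2 lets an index of $X$ multiply an entire error curve. We call such an index a variance direction.

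In this article, we determine how well variance directions can be estimated when the error is Gaussian. Two effects compete. A curve contains infinitely many independent error coordinates, all with the same scale, so it is far more informative about that scale than a scalar response. However, these coordinates have very different variances, and exploiting them requires knowing where they lie in the response space. A nested kernel retains only the inner products $\langle Y_i,Y_j\rangle$, from which only a limited number of coordinates can be separated.

We show that the balance is described by one sequence. If the error covariance operator has infinite rank and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, let

$$M_k=k+\frac{(\sum_{j>k}\lambda_j)^2}{\sum_{j>k}\lambda_j^2}.$$

For a method based on inner products, each curve is worth at most a constant times $M_{2n}$ scalar observations. Conversely, when the conditional mean is zero, each curve can be made worth a constant times $M_{\lfloor n/12\rfloor}$ scalar observations, up to limits imposed by the link and the predictor. For Brownian error in $L_2[0,1]$, both numbers have order $n$. Let $\alpha$ describe the decay of the predictor variances and $\beta$ the smoothness of the $q$ directions. Under the assumptions of Section 2, with link smoothness $s>1$ and $s\ge q/2$, the best squared error of such a method is then of order

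$$n^{-4\beta/(\alpha+2\beta+1)}.$$

Three lines of earlier work bear on these results.

First, rates for functional SDR have been derived under various conditions. The bound of Lee and Li (2022, Theorem 7) on the norm of the error is never of smaller order than $n^{-1/2}$, and they give no lower bound. Chen et al. (2023) proved that, for a scalar response and under linearity and coverage conditions, the minimax rate is that of functional linear regression (Hall and Horowitz (2007)). In our parametrization, this classical rate for the squared error is $n^{-2\beta/(\alpha+2\beta+1)}$. The rate above is its square, and is faster than the parametric rate when $2\beta>\alpha+1$. Variance indices for scalar responses were studied by Zhu and Zhu (2009), Lian, Liang and Carroll (2015) and Na and Kolar (2018). In that setting each observation carries a bounded amount of information about its scale.

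Second, it is classical that the scale of a known Gaussian process can be recovered from one path (Baxter (1956)). Singularity of Gaussian laws also underlies near-perfect classification of functional data (Delaigle and Hall (2012)). It is likewise known that small noise accelerates index estimation (Lanteri, Maggioni and Vigogna (2020)), and Hinrichs et al. (2019) found the error of recovering an element of an ellipsoid from noiseless random linear measurements. These works take the noise level as given. Our question is what noise level can be reached when the error eigenfunctions are unknown or are not used.

Third, our tools have precedents in other problems. The ratio in $M_k$ is one of the effective ranks of Bartlett et al. (2020). One of our scale estimators is a Mahalanobis distance, as in Tyler (1987). The other corrects a diagonal entry of a Gram matrix by off-diagonal entries, as in factor analysis and heteroskedastic principal components (Zhang, Cai and Wu (2022)). We analyze it through the two-sided sketch of Clarkson and Woodruff (2009) and Tropp et al. (2017). The final step combines differencing (Yatchew (1997)), tests on a net (Birgé (2006)) and median-of-means comparisons (Lugosi and Mendelson (2020)). To our knowledge, the information inequality of Section 3 and the resulting rates are new.

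Section 2 describes the model and the class of estimators. Section 3 gives the lower bound. Section 4 constructs the estimator, and Section 5 derives its risk and the optimal rates. Section 6 discusses the scope of the results. All proofs are in the Appendix.

## 2. Variance directions and inner-product estimators.

In this section, we first specify the model. We then define the estimators covered by the lower bound, and the effective dimension of the error.

### 2.1. *Model and assumptions.*

Let $\Omega_X$ be a Hilbert space with a given orthonormal basis $\{e_j\}_{j\ge1}$, and let $\Omega_Y$ be a separable Hilbert space. Fix an integer $q\ge1$ and numbers $\alpha>1$, $\beta>0$ and $s>1$, and put $\gamma=\alpha+2\beta$. For $\phi=(\phi_1,\ldots,\phi_q)\in\Omega_X^q$, write $\langle\phi,X\rangle$ for the vector with entries $\langle\phi_l,X\rangle$. We observe $n$ independent copies of $(X,Y)$, where

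$$Y=\mu(X)+g(\langle\phi,X\rangle)^{1/2}\,\varepsilon. \tag{1}$$

The error $\varepsilon$ is a centered Gaussian element of $\Omega_Y$, independent of $X$. Its covariance operator $\Gamma\neq0$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, padded with zeros if the rank is finite. The directions belong to

$$\Phi=\Big\{\phi:\ \phi_l=e_l+\sum_{j>q}\phi_{lj}e_j,\quad \sum_{l\le q}\sum_{j>q}j^{2\beta}\phi_{lj}^2\le1\Big\}.$$

The target is $\mathcal S_\phi=\operatorname{Span}\{\phi_1,\ldots,\phi_q\}$. When $\mu=0$, the projection of $X$ onto $\mathcal S_\phi$ is sufficient for $Y$. We use the loss

$$\ell(\hat{\mathcal S},\phi)=\|P_{\hat{\mathcal S}}-P_{\mathcal S_\phi}\|_{\mathrm{HS}}^2.$$

For $v=\sum_jv_je_j$, let $|v|_\alpha^2=\sum_jj^{-\alpha}v_j^2$. Squared norms of tuples are summed over the components. The Hölder norm $\|\cdot\|_{C^t}$ bounds the derivatives up to order $\lceil t\rceil-1$, and the Hölder seminorm of order $t-\lceil t\rceil+1$ of the highest ones.

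**ASSUMPTION 1.** The link satisfies $1/L\le g\le L$ and $\|g\|_{C^s(\mathbb R^q)}\le L$. For every unit vector $h\in\mathbb R^q$, $\max_{u\in[-1,1]^q}|h^{\mathsf T}\nabla g(u)|\ge1/L$.

The last condition says that every direction has an effect. No monotonicity is required.

**ASSUMPTION 2.** Let $\phi\in\Phi$, and let $v=(v_1,\ldots,v_q)$ be any $|\cdot|_\alpha$-orthonormal tuple in the closed span of $\{e_j:j>q\}$. Then $(\langle\phi,X\rangle,\langle v,X\rangle)$ has a density $p$ such that, for all $u,z\in[-1,1]^q$,

$$p(u,z)\ge1/K,\qquad \|p(\cdot,z)\|_{C^{q/2}([-1,1]^q)}\le K,\qquad \int_{\mathbb R^q}|z'|^2p(u,z')\,dz'\le K.$$

Let $P_0$ be the law of $\sum_jj^{-\alpha/2}\eta_je_j$, with independent standard normal $\eta_j$. For large $K$, Assumption 2 holds for $P_0$. It also holds for any law whose density relative to $P_0$ is a smooth function of finitely many scores, bounded away from zero and bounded together with its derivatives; see Section A.1. Such laws need not satisfy the linearity or constant variance conditions.

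**ASSUMPTION 3.** $\mu(X)=\Gamma^{1/2}\nu(X)$ for a measurable $\nu$ with $\|\nu(X)\|\le L$.

The mean may thus depend on all of $X$, with no smoothness in $X$. When $\mu=0$ we take $\nu=0$.

**EXAMPLE 1.** Let $\Omega_Y=L_2[0,1]$ and let $\varepsilon$ be Brownian motion, so that $\lambda_j=\{(j-1/2)\pi\}^{-2}$. Any mean of the form $m_1(X)\sin(\pi t/2)+m_2(X)\sin(3\pi t/2)$, with bounded $m_1$ and $m_2$, satisfies Assumption 3 for large $L$. With $q=1$, this has the form of Example 2 of Lee and Li (2022), with Gaussian scores and an untruncated error expansion.

Let $\mathcal P(\Gamma)$ be the class of models (1) with $\phi\in\Phi$ that satisfy Assumptions 1 to 3. Let $\mathcal P_0(\Gamma)$ be the subclass with $\mu=0$. We take $K$ and $L$ large enough to admit $P_0$ and the link $g_0(u)=2q+\sum_{l\le q}\cos u_l$.

Unless stated otherwise, the positive constants $c,C$, and the meaning of "large $n$," depend only on $q,\alpha,\beta,s,K,L$. In particular, $\Gamma$ and $\Omega_Y$ may vary with $n$.

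### 2.2. *Inner-product estimators and the effective error dimension.*

**DEFINITION 1.** An inner-product estimator is a measurable function of $X_1,\ldots,X_n$, of the Gram matrix $G=(\langle Y_i,Y_j\rangle_{\Omega_Y})_{i,j\le n}$, and of auxiliary random variables independent of the data.

A nested kernel $\kappa_Y(y,y')$ is by definition a function of $\langle y,y\rangle$, $\langle y,y'\rangle$ and $\langle y',y'\rangle$. Both estimators of Lee and Li (2022) are therefore inner-product estimators. This holds for any nested kernel, and for any tuning parameters chosen from the predictors and $G$. Definition 1 also covers every method that uses the responses through their pairwise distances. It places no restriction on how the predictors are used.

**DEFINITION 2.** For $k\ge1$, let

$$R_k=\frac{(\sum_{j>k}\lambda_j)^2}{\sum_{j>k}\lambda_j^2},\qquad M_k=\min\{k,\operatorname{rank}(\Gamma)\}+R_k,$$

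with $R_k=0$ if $\operatorname{rank}(\Gamma)\le k$. We call $M_k$ the effective error dimension.

The first term counts $k$ error coordinates individually. The second is the number of degrees of freedom of the remaining sum of squares, as measured by its relative variance. If $\Gamma$ has $m$ equal nonzero eigenvalues, then $M_k=m$. If $\lambda_j\asymp j^{-a}$ with $a>1$, then $M_k\asymp k$.

All our rates are expressed through

$$r_n(M)=(nM)^{-2\beta/(\gamma+1)}+n^{-2\beta}. \tag{2}$$

The first term is the classical rate at sample size $nM$. The second arises because $n$ predictors determine only $n$ linear measurements of each $\phi_l$.

## 3. Information in the Gram matrix.

In this section, we first bound the information that $G$ carries about the scales of the curves. We then deduce the lower bound.

When $\mu=0$, we have $G=DWD$, where $D$ is diagonal with entries $g(\langle\phi,X_i\rangle)^{1/2}$, and

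$$W=\sum_j\lambda_j\xi_j\xi_j^{\mathsf T},\qquad \xi_1,\xi_2,\ldots\ \text{independent }N(0,I_n).$$

An infinitesimal change of the scales acts on the compound Wishart matrix $W$ in a direction $\Delta W+W\Delta$. Write $\partial F(W)[B]$ for the derivative of $F$ at $W$ in the direction $B$.

**PROPOSITION 1.** *There is an absolute constant $C$ with the following property. For $n\ge13$, every $\Gamma$, every symmetric $n\times n$ matrix $\Delta$, and every compactly supported $C^1$ function $F$ on the symmetric matrices,*

$$\big|E\{\partial F(W)[\Delta W+W\Delta]\}\big|^2\le C\,M_{2n}\,\|\Delta\|_{\mathrm{HS}}^2\operatorname{var}\{F(W)\}. \tag{3}$$

This is the variational form of the statement that the Fisher information in the direction $\Delta$ is at most $CM_{2n}\|\Delta\|_{\mathrm{HS}}^2$. The bound is finite even when $\Gamma$ has infinite rank, in which case the laws of the curves at different scales are mutually singular. The proof uses no formula for the density of $W$. It reproduces the effect of rescaling all the $\xi_j$ by a perturbation that moves each $\xi_j$ with $j>2n$ only in proportion to $\lambda_j$.

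**THEOREM 1.** *Let $X\sim P_0$, $\mu=0$ and $g=g_0$. For all large $n$, every $\Gamma$ and every inner-product estimator $\hat{\mathcal S}$,*

$$\sup_{\phi\in\Phi}E\,\ell(\hat{\mathcal S},\phi)\ge c\,r_n(M_{2n}).$$

The estimator in Theorem 1 may be designed with knowledge of the link, the predictor law and $\Gamma$. Its only restriction is that it sees the responses through $G$.

## 4. Sample estimation.

In this section, we first turn each curve into a scalar estimate of its variance, up to a factor common to all curves. We then estimate the directions from these scalars.

### 4.1. *Estimation of the scales.*

Let $k=\lfloor n/12\rfloor$. Split the sample into sets $I_1$, $I_2$ and $I_3$, of sizes $2k$, $4k$ and $n-6k$. We use one of two constructions.

The first is *whitening*. Let $k_0=\min\{k,\operatorname{rank}(\Gamma)\}$. Given the data, draw a $k_0\times n$ matrix with independent $N(0,G)$ rows, and call its columns $\tilde Y_1,\ldots,\tilde Y_n$. Set

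$$V_i=\frac{k}{k_0}\,\tilde Y_i^{\mathsf T}\Big(\sum_{j\in I_2}\tilde Y_j\tilde Y_j^{\mathsf T}\Big)^{-1}\tilde Y_i,\qquad i\in I_3. \tag{4}$$

The second is *deflation*. With $\dagger$ denoting the Moore–Penrose inverse and subscripts denoting submatrices, set

$$V_i=\Big(\sum_{j>k}\lambda_j\Big)^{-1}\big\{G_{ii}-G_{i,I_1}(G_{I_2,I_1})^\dagger G_{I_2,i}\big\},\qquad i\in I_3. \tag{5}$$

The inverted block in (5) contains no diagonal entry of $G$. This matters because the small eigenvalues accumulate on the diagonal, where they would mask the leading components that we want to remove.

### 4.2. *Estimation of the directions.*

We describe this stage for a generic sample $(X_i,V_i)$ of size $n$, in which $V_i$ has conditional variance of order $1/M$, with $1\le M\le n^{2s/q}$. The procedure has three steps. It uses constants $\rho,c_0,a_1,a_2$ that are fixed in the proof, where $1/\rho$ is an integer and $a_1,a_2\ge1$.

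In Step 1, let

$$d=\min\{n,(nM)^{1/(\gamma+1)}\},\qquad \delta=a_2d^{-\gamma/2}.$$

Take a minimal $\delta$-net $\mathcal N\subset\Phi$ for $|\cdot|_\alpha$. For each ordered pair $(\phi',\phi'')$ in $\mathcal N$ with $b=|\phi''-\phi'|_\alpha\ge a_1\delta$, choose a tuple $v$ as in Assumption 2 whose span contains the components of $\phi''-\phi'$. Put $U=\langle\phi',X\rangle$ and $Z=\langle v,X\rangle$. Then

$$\langle\phi'',X\rangle=U+bHZ$$

for a $q\times q$ matrix $H$ with $\|H\|_{\mathrm{HS}}=1$.

In Step 2, partition $[-1,1]^q$ into cubes $J$ of side $\rho$, and let $\omega$ range over a fixed finite $\rho$-net of the unit sphere of $\mathbb R^q$. For each $(\phi',\phi'',J,\omega)$, retain the observations with $U_i\in J$ and $Z_i\in[-\rho,\rho]^q$. Divide $J$ into $\lceil n^{1/q}\rceil^q$ equal cubic cells.

Let $m_0$ exceed by one the dimension of the space of polynomials on $\mathbb R^q$ of degree at most $\max(s,q)$. In each cell with at least $m_0$ retained observations, take the first $m_0$. Choose a unit vector $(c_i)$, as a measurable function of their $U_i$, such that $\sum_ic_iP(U_i)=0$ for all these polynomials $P$. The statistic of the cell is

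$$T=\Big(\sum_ic_i\,\omega^{\mathsf T}Z_i\Big)\Big(\sum_ic_iV_i\Big). \tag{6}$$

In Step 3, group these cells, in a fixed order, into blocks of size

$$h_0=\lceil a_1\{1+(M\delta^2)^{-1}\}\rceil,$$

and discard any remainder. The test $(\phi',\phi'',J,\omega)$ rejects $\phi'$ if more than half of the block averages of $T$ exceed $c_0b/2$. It does not reject if there is no block. Let $\hat\phi$ be the first element of $\mathcal N$ that no test rejects, or a fixed element of $\mathcal N$ if there is none.

**Algorithm 1.** *Estimation of the variance directions.*

1. Compute $V_i$, $i\in I_3$, by (5) if $R_k\ge C_0k$, and by (4) otherwise. Here $C_0$ is the constant in Lemma 2 below.
2. Apply Steps 1 to 3 to $\{(X_i,V_i):i\in I_3\}$, with $M=\min(M_k,|I_3|^{2s/q})$.
3. Return $\hat{\mathcal S}=\mathcal S_{\hat\phi}$.

This is an inner-product estimator. It uses the eigenvalues of $\Gamma$ for normalization and tuning, but not its eigenfunctions.

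## 5. Asymptotic properties.

We begin with three lemmas, two for the scale estimators and one for the directions. Let $\mathcal T$ be generated by the observations in $I_1\cup I_2$ and, in the case of (4), by the random projection through which Section A.4 represents the auxiliary draws.

**LEMMA 1.** *Suppose Assumptions 1 and 3 hold. Given $\mathcal T$, the pairs $(X_i,V_i)$ from (4) are i.i.d. Outside an event in $\mathcal T$ of probability at most $Ce^{-cn}$, there is a $\mathcal T$-measurable $\kappa\in[c,C]$ such that*

$$|E(V\mid X,\mathcal T)-\kappa g(\langle\phi,X\rangle)|\le C\|\nu(X)\|^2/k_0,\qquad \operatorname{var}(V\mid X,\mathcal T)\le C/k_0.$$

**LEMMA 2.** *Suppose Assumption 1 holds and $\mu=0$. There is a constant $C_0\ge1$ such that the following holds whenever $R_k\ge C_0k$. Given $\mathcal T$, the pairs $(X_i,V_i)$ from (5) are i.i.d. Outside an event in $\mathcal T$ of probability at most $Ce^{-cn}$, there is a $\mathcal T$-measurable $\kappa\in[1/2,3/2]$ such that*

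$$E(V\mid X,\mathcal T)=\kappa g(\langle\phi,X\rangle),\qquad \operatorname{var}(V\mid X,\mathcal T)\le C/R_k.$$

The factor $\kappa$ need not be estimated, since it is absorbed into the unknown link.

**LEMMA 3.** *Suppose Assumptions 1 and 2 hold, $\phi\in\Phi$, and $1\le M\le n^{2s/q}$. Let $(X_i,V_i)$, $i\le n$, be i.i.d. with*

$$|E(V\mid X)-g(\langle\phi,X\rangle)|\le L(nM)^{-1/2},\qquad \operatorname{var}(V\mid X)\le L/M.$$

*For suitable $\rho,c_0,a_1,a_2$ and all large $n$, the estimator of Section 4.2 satisfies $E\,\ell(\mathcal S_{\hat\phi},\phi)\le Cr_n(M)$.*

Combining the lemmas gives the upper bounds.

**THEOREM 2.** *The following statements hold for all large $n$.*

(a) *For every $\Gamma$, Algorithm 1 satisfies*

$$\sup_{\mathcal P_0(\Gamma)}E\,\ell(\hat{\mathcal S},\phi)\le C\,r_n\big(\min\{M_{\lfloor n/12\rfloor},n^{2s/q}\}\big).$$

(b) *If $s\ge q/2$, there is an inner-product estimator, not depending on $\Gamma$, such that, for every $\Gamma$ of rank at least $n$,*

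$$\sup_{\mathcal P(\Gamma)}E\,\ell(\hat{\mathcal S},\phi)\le C\,n^{-4\beta/(\gamma+1)}.$$

We draw four consequences from Theorems 1 and 2.

First, the effective error dimension is the right quantity for every spectrum, up to a constant factor in the sample size. Suppose $\mu=0$, and either $M_{2n}\le n^{2s/q}$ or $2s\ge q\gamma$. Then Algorithm 1, run on $24n$ observations, attains up to a constant the lower bound for $n$ observations. For regular spectra, the two bounds have the same order at the same $n$. Let $\mathcal R_n(\Gamma)$ denote the minimax risk of inner-product estimators over $\mathcal P_0(\Gamma)$.

**COROLLARY 1.** *Let $s\ge q/2$, and let $\Gamma$ be fixed and of infinite rank. Constants here may depend on $\Gamma$.*

(a) *If $R_k=O(k)$, and in particular if $\lambda_j\asymp j^{-a}$ with $a>1$, then*

$$\mathcal R_n(\Gamma)\asymp n^{-4\beta/(\gamma+1)}.$$

*The same holds with $\mathcal P(\Gamma)$ in place of $\mathcal P_0(\Gamma)$.*

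(b) *If $s>q/2$ and $\lambda_j\asymp j^{-1}\log^{-a}(j+1)$ with $a>1$, then $\mathcal R_n(\Gamma)\asymp(n\log n)^{-4\beta/(\gamma+1)}$.*

(c) *Whatever the eigenvalues, $\mathcal R_n(\Gamma)=O(n^{-4\beta/(\gamma+1)})$, and for every $\epsilon>0$,*

$$\mathcal R_n(\Gamma)\ge(n\log^{1+\epsilon}n)^{-4\beta/(\gamma+1)}\quad\text{for infinitely many }n.$$

Second, part (c) limits what can be gained by changing the response space. A stronger norm flattens the spectrum of the error, but the spectrum must remain summable. No fixed Hilbert space that contains the error paths changes the exponent. Part (b) shows that a logarithmic gain can occur, and that the power $1+\epsilon$ cannot be replaced by a power below one.

Third, on a finite grid the restriction to inner products can be removed, provided the error covariance is unknown.

**COROLLARY 2.** *Let $s\ge q/2$ and $\Omega_Y=\mathbb R^m$. For all large $n$, uniformly in $m\ge1$,*

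$$\inf_{\hat{\mathcal S}}\ \sup_{\Gamma\ \mathrm{nonsingular}}\ \sup_{\mathcal P_0(\Gamma)}E\,\ell(\hat{\mathcal S},\phi)\asymp\{n\min(m,n)\}^{-2\beta/(\gamma+1)},$$

*where the infimum is over all estimators. The lower bound remains valid if the eigenvalues of $\Gamma$ are known to be $j^{-2}$, $j\le m$.*

Additional time points therefore improve the rate until their number is comparable to the number of curves, and not beyond.

Finally, when the error covariance is known, the restriction to inner products has a cost.

**COROLLARY 3.** *If $\Gamma$ is known and has infinite rank, then for all large $n$ some estimator has risk at most $Cr_n(n^{2s/q})$ over $\mathcal P(\Gamma)$.*

For $s>q/2$, this is smaller than $n^{-4\beta/(\gamma+1)}$ by a power of $n$. Thus, in Example 1 with the error known to be Brownian, every inner-product estimator is polynomially suboptimal.

## 6. Discussion.

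We first relate the results to Lee and Li (2022).

(a) Theorem 1 limits every refinement of their method that keeps a nested response kernel. Corollary 1 shows that this limit can be reached from inner products. We do not claim that the average Fréchet derivative estimator itself reaches it. Their Theorem 7 assumes a source condition on a kernel regression operator, which differs from our assumptions, so Theorem 2 is not a sharpening of that theorem under its own hypotheses.

(b) Their rates depend on the number of retained Karhunen–Loève terms and not on the number of time points. For variance directions, Corollary 2 shows that the optimal rate does depend on the number of time points, as long as $m\le n$.

(c) On a grid, an inner product matched to the error covariance makes the spectrum flat, so that $M_k=m$. Their simulations are close to this case, since they pair nearly Brownian errors with the Brownian reproducing kernel. By Corollary 2, a gain beyond $\min(m,n)$ requires such prior information on the covariance.

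We next note the limitations of the results.

(a) The error is Gaussian and enters through one scalar multiplier. The link is bounded away from zero, and the predictor is fully observed. A nonzero mean is treated in Theorem 2(b) and Corollary 3, but not in Theorem 2(a).

(b) For a spectrum with $M_{2n}$ much larger than $M_{\lfloor n/12\rfloor}$, the two bounds do not match at the same sample size. They may also differ when the cap $n^{2s/q}$ is active.

(c) The estimator searches a net and uses the constants of the model. It establishes that the rates are attainable. We do not address efficient computation or adaptation.

## APPENDIX: PROOFS

### A.1. *Preliminaries.*

We use three standard facts. In the first two, $\Xi$ has independent standard normal entries. An unlabeled matrix norm is the operator norm.

**(G1)** If $\Xi$ is $k\times2k$ with $k\ge4$, then $P(\|\Xi^\dagger\|>4tk^{-1/2})\le t^{-k}$ for $t\ge1$ (Halko, Martinsson and Tropp (2011), Proposition 10.4).

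**(G2)** If $\Xi$ is $k\times l$, then $P(\|\Xi\|>\sqrt k+\sqrt l+t)\le e^{-t^2/2}$. If $\Xi$ has $k$ rows, possibly infinitely many columns, and $B$ is a fixed Hilbert–Schmidt matrix, then $P(\|\Xi B\|_{\mathrm{HS}}>2\sqrt k\|B\|_{\mathrm{HS}})\le e^{-k/2}$. Both follow from Gaussian concentration and the usual bounds on the means.

**(G3)** Let $\xi$ be a standard Gaussian vector, and let $f$ be a vector field in the Gaussian Sobolev space, with $\|f\|_{1,2}^2=E|f(\xi)|^2+E\|\nabla f(\xi)\|_{\mathrm{HS}}^2$. For compactly supported $C^1$ functions $\Psi$,

$$|E(\nabla\Psi\cdot f)|^2\le\operatorname{var}(\Psi)\,\|f\|_{1,2}^2.$$

This holds because the Gaussian divergence of $f$ has mean zero and second moment at most $\|f\|_{1,2}^2$ (Nualart (2006), Proposition 1.3.1).

We also use

$$c\|\phi-\phi'\|^2\le\ell(\mathcal S_{\phi'},\phi)\le C\|\phi-\phi'\|^2,\qquad\phi,\phi'\in\Phi. \tag{7}$$

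To see this, regard $\phi$ as an operator from $\mathbb R^q$ to $\Omega_X$. Then $I\preceq\phi^*\phi\preceq2I$, so $P_{\mathcal S_\phi}=\phi(\phi^*\phi)^{-1}\phi^*$ is Lipschitz in $\phi$. For the other inequality, write $P_{\mathcal S_{\phi'}}\phi=\phi'B$. The first $q$ coordinates of $\phi-\phi'B$ form the matrix $I-B$. Hence

$$\|\phi-\phi'\|_{\mathrm{HS}}\le(1+\sqrt2)\|\phi-\phi'B\|_{\mathrm{HS}},$$

and $\phi-\phi'B=(P_{\mathcal S_\phi}-P_{\mathcal S_{\phi'}})\phi$. This proves (7).

We next verify the examples following Assumption 2. Under $P_0$, the vector $Z=\langle v,X\rangle$ is standard normal, and $U=\langle\phi,X\rangle$ has entries $l^{-\alpha/2}\eta_l+\langle\phi_l-e_l,X\rangle$. The scores $\eta_1,\ldots,\eta_q$ are independent of $Z$ and of the second summands, whose variances are at most one. So the covariance matrix of $(U,Z)$ is uniformly bounded above and below, which gives Assumption 2.

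A density $\varrho$ relative to $P_0$ multiplies $p(u,z)$ by $E_{P_0}(\varrho\mid U=u,Z=z)$. Given $(U,Z)=(u,z)$, the scores are a linear function of $(u,z)$, of uniformly bounded norm, plus a Gaussian term whose law does not depend on $(u,z)$. The multiplier is therefore bounded above and below and has bounded derivatives.

### A.2. *Proof of Proposition 1.*

Put $N=2n$, and suppose first that $\Gamma$ has finite rank $r$. Regard $W$ as a function of $\xi=(\xi_1,\ldots,\xi_r)$. Its derivative along a vector field $f=(f_1,\ldots,f_r)$ is

$$\dot W_f=\sum_j\lambda_j(f_j\xi_j^{\mathsf T}+\xi_jf_j^{\mathsf T}).$$

By (G3), it suffices to find $f$ such that $\dot W_f=\Delta W+W\Delta$ and $\|f\|_{1,2}^2\le CM_N\|\Delta\|_{\mathrm{HS}}^2$.

*Construction.* Let $f_j'=\Delta\xi_j$ for $j\le N$, and $f_j'=0$ otherwise. Then $\|f'\|_{1,2}^2=2\min(N,r)\|\Delta\|_{\mathrm{HS}}^2$. If $r\le N$, take $f=f'$. If $r>N$, define

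$$w_j=\min(\lambda_j,\lambda_N),\qquad S=\sum_jw_j,\qquad Q=\sum_jw_j^2,$$

$$T=\sum_{j>N}\lambda_j\xi_j\xi_j^{\mathsf T},\qquad H=\sum_jw_j^2\xi_j\xi_j^{\mathsf T},\qquad A=\Delta TH^{-1}.$$

Let $f_j''=b_jA\xi_j$, where $b_j=w_j^2/\lambda_j\le w_j$. Then

$$\dot W_{f''}=AH+HA^{\mathsf T}=\Delta T+T\Delta.$$

Thus $f=f'+f''$ has the required derivative, and it remains to bound $\|f''\|_{1,2}$.

*Moments.* We claim that

$$t=\|T\|/S,\qquad h=\|H\|/Q,\qquad \bar h=Q\|H^{-1}\|$$

have sixth moments bounded by an absolute constant. Put $w_j=0$ for $j>r$, and let $W_l=\sum_{j=(l-1)N+1}^{lN}\xi_j\xi_j^{\mathsf T}$ for $l\ge1$. By (G1) and (G2), $\|W_l\|/N$ and $N\|W_l^{-1}\|$ have bounded sixth moments when $n\ge13$.

The $w_j$ are nonincreasing and the first $N$ are equal. Therefore

$$N\sum_lw_{(l-1)N+1}\le2S,\qquad N\sum_lw_{(l-1)N+1}^2\le2Q,\qquad N\sum_lw_{lN}^2\ge Q/2.$$

The first two inequalities and Minkowski's inequality prove the claim for $t$ and $h$. For $\bar h$, use

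$$\lambda_{\min}(H)\ge\sum_lw_{lN}^2\lambda_{\min}(W_l),$$

the third inequality, and Jensen's inequality for $x\mapsto x^{-6}$ with weights proportional to $w_{lN}^2$.

*The Sobolev norm.* We have

$$Q\|A\|_{\mathrm{HS}}^2\le t^2\bar h^2\,\frac{S^2}{Q}\,\|\Delta\|_{\mathrm{HS}}^2,\qquad |f''|^2\le\operatorname{tr}(AHA^{\mathsf T})\le hQ\|A\|_{\mathrm{HS}}^2. \tag{8}$$

Let $u_a$ be the $a$th coordinate vector of $\mathbb R^n$, and let $\partial_{al}$ denote differentiation in the $a$th entry of $\xi_l$. Then

$$\partial_{al}f_j''=b_jAu_a1_{\{j=l\}}+b_j(\partial_{al}A)\xi_j.$$

Summed over $a,l,j$, the squared norms of the first terms are at most $Q\|A\|_{\mathrm{HS}}^2$. Those of the second terms are at most $\sum_{a,l}\|(\partial_{al}A)H^{1/2}\|_{\mathrm{HS}}^2$. Differentiating $AH=\Delta T$ gives

$$(\partial_{al}A)H^{1/2}=w_l\big(1_{\{l>N\}}\Delta-w_lA\big)(u_a\xi_l^{\mathsf T}+\xi_lu_a^{\mathsf T})H^{-1/2}.$$

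Since $\sum_lw_l^2\xi_l^{\mathsf T}H^{-1}\xi_l=n$ and $h\bar h\ge1$, every matrix $B$ satisfies

$$
\begin{aligned}
\sum_{a,l}w_l^2\|B(u_a\xi_l^{\mathsf T}+\xi_lu_a^{\mathsf T})H^{-1/2}\|_{\mathrm{HS}}^2
&\le2n\|B\|_{\mathrm{HS}}^2+2\operatorname{tr}(BHB^{\mathsf T})\operatorname{tr}(H^{-1})\\
&\le4nh\bar h\|B\|_{\mathrm{HS}}^2.
\end{aligned}
$$

Apply this with $B=\Delta$ and with $B=A$, and use $w_l\le w_N$ and $nw_N^2\le Q$. We obtain

$$\sum_{a,l}\|(\partial_{al}A)H^{1/2}\|_{\mathrm{HS}}^2\le8h\bar h\big(n\|\Delta\|_{\mathrm{HS}}^2+Q\|A\|_{\mathrm{HS}}^2\big). \tag{9}$$

The bounds (8) and (9) involve products of at most six factors from $t,h,\bar h$. By Hölder's inequality,

$$\|f''\|_{1,2}^2\le C(n+S^2/Q)\|\Delta\|_{\mathrm{HS}}^2.$$

By the Cauchy–Schwarz inequality,

$$\frac{S^2}{Q}=\frac{(N\lambda_N+\sum_{j>N}\lambda_j)^2}{N\lambda_N^2+\sum_{j>N}\lambda_j^2}\le N+R_N=M_N.$$

The field $f''$ does belong to the Sobolev space. Almost surely, any $r-1$ of the $\xi_j$ span $\mathbb R^n$. Hence $H$ is invertible, and $f''$ is smooth, along almost every line parallel to a coordinate axis. The field and its derivatives along these lines have just been shown to be square integrable. This proves (3) for finite rank.

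For infinite rank, truncate the spectrum after $r$ terms and let $r\to\infty$. The truncated $W$ converges almost surely, and the truncated $M_N$ converges to $M_N$. Both $F(W)$ and $\partial F(W)[\Delta W+W\Delta]$ are bounded continuous functions of $W$, so (3) passes to the limit. ∎

### A.3. *Proof of Theorem 1.*

We adapt the van Trees argument (Gill and Levit (1995)) to the form (3). Let $M=M_{2n}$. For an integer $d\ge1$ chosen below, put $\delta=(q+2d)^{-\gamma/2}$. For $\theta\in[-\delta/\sqrt d,\delta/\sqrt d]^d$, define $\phi^\theta$ by

$$\phi_1^\theta=e_1+\sum_{l=1}^d(q+d+l)^{\alpha/2}\theta_le_{q+d+l},\qquad \phi_j^\theta=e_j\quad(2\le j\le q).$$

Then $\phi^\theta\in\Phi$, and $\|\phi^\theta-\phi^{\theta'}\|^2\ge d^\alpha|\theta-\theta'|^2$. Moreover,

$$\langle\phi_1^\theta,X_i\rangle=\langle e_1,X_i\rangle+\theta^{\mathsf T}Z_i,$$

where $Z_i\sim N(0,I_d)$ is a function of $X_i$.

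Given $\hat{\mathcal S}$, let $\hat\theta$ minimize $\ell(\hat{\mathcal S},\phi^\theta)$ over the cube. The triangle inequality and (7) give

$$\ell(\hat{\mathcal S},\phi^\theta)\ge c\,d^\alpha|\hat\theta-\theta|^2. \tag{10}$$

Give $\theta$ the prior density $\varpi(\theta)\propto\prod_l\cos^2\{\pi\sqrt d\,\theta_l/(2\delta)\}$. It vanishes on the boundary of the cube, and $\int|\nabla\varpi|^2/\varpi=\pi^2d^2/\delta^2$.

Condition on the predictors and the auxiliary variables, and let $\mathcal B$ be the conditional Bayes risk $E|\hat\theta-\theta|^2$. We claim that, for every orthogonal projection $\Pi$ of $\mathbb R^d$ determined by the predictors,

$$\operatorname{tr}\Pi\le\mathcal B^{1/2}\Big\{\frac{\pi d}{\delta}+C\Big(M\sum_i|\Pi Z_i|^2\Big)^{1/2}\Big\}. \tag{11}$$

Conditionally, $\hat\theta$ is a bounded Borel function of $G=D_\theta WD_\theta$. Compactly supported $C^1$ functions are dense in $L_2$ of the marginal law of $G$, so it suffices to prove (11) for such functions.

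Let $m(\theta)=E_\theta\hat\theta$. The derivative of $G$ with respect to $\theta$ in a direction $v$ is $D_\theta(\Delta_vW+W\Delta_v)D_\theta$. Here $\Delta_v$ is diagonal, with entries

$$\tfrac12(\partial_1\log g_0)(\langle\phi^\theta,X_i\rangle)\,Z_i^{\mathsf T}v.$$

Since $|\partial_1\log g_0|\le1$, Proposition 1 applied to $W\mapsto\hat\theta_l(D_\theta WD_\theta)$ yields

$$|v^{\mathsf T}\nabla m_l(\theta)|^2\le CM\sum_i(Z_i^{\mathsf T}v)^2\operatorname{var}_\theta(\hat\theta_l).$$

Take $v$ to be the $l$th column of $\Pi$, sum over $l$, and integrate. By Cauchy–Schwarz,

$$\int\operatorname{tr}(\Pi\nabla m)\,\varpi\le C\Big(\mathcal BM\sum_i|\Pi Z_i|^2\Big)^{1/2}.$$

Integration by parts gives

$$\operatorname{tr}\Pi-\int\operatorname{tr}(\Pi\nabla m)\,\varpi=\int(m-\theta)^{\mathsf T}\Pi\nabla\varpi\le\mathcal B^{1/2}\,\frac{\pi d}{\delta}.$$

Adding the last two displays proves (11).

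We apply (11) twice. First take $d=\lceil(nM)^{1/(\gamma+1)}\rceil$ and $\Pi=I$. Then

$$E\Big(M\sum_i|Z_i|^2\Big)=nMd\le d^2/\delta^2.$$

Taking expectations in (11) and using Cauchy–Schwarz gives $E\mathcal B\ge c\delta^2$.

Next take $d=2n$, and let $\Pi$ project onto the orthogonal complement of $Z_1,\ldots,Z_n$. Then $\operatorname{tr}\Pi\ge d/2$ and $\Pi Z_i=0$, so again $E\mathcal B\ge c\delta^2$.

In both cases, (10) bounds the maximum risk below by $cd^\alpha\delta^2\ge c'd^{-2\beta}$. The two choices of $d$ give the two terms of (2). ∎

### A.4. *Proofs of Lemmas 1 and 2.*

Use coordinates in an eigenbasis of $\Gamma$, and let $\Lambda=\operatorname{diag}(\lambda_j)$. Then

$$Y_i=\Lambda^{1/2}(\sigma_i\zeta_i+\nu_i),$$

where $\sigma_i^2=g(\langle\phi,X_i\rangle)\in[1/L,L]$, $\|\nu_i\|\le\|\nu(X_i)\|$, and the $\zeta_i$ are independent standard Gaussian sequences, independent of the predictors.

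*Proof of Lemma 1.* Let $\Theta$ be a standard Gaussian matrix with $k_0$ rows, independent of the data. Given the data, the rows of $(\Theta Y_1,\ldots,\Theta Y_n)$ are independent $N(0,G)$ vectors. We may therefore take $\tilde Y_i=\Theta Y_i$, and include $\Theta$ in $\mathcal T$. The pairs indexed by $I_3$ are then conditionally i.i.d.

Almost surely, $\Theta\Lambda^{1/2}$ is Hilbert–Schmidt of rank $k_0$. Write it as $B_0O$, where $B_0$ is invertible and $O$ has orthonormal rows. Then $\tilde Y_i=B_0y_i$, with

$$y_i=\sigma_iO\zeta_i+O\nu_i,$$

and $O\zeta_i\sim N(0,I_{k_0})$ given $\Theta$. Let $\mathbf y$ be the $4k\times k_0$ matrix with rows $y_j^{\mathsf T}$, $j\in I_2$. The matrix $B_0$ cancels in (4), leaving

$$V_i=y_i^{\mathsf T}By_i/k_0,\qquad B=k(\mathbf y^{\mathsf T}\mathbf y)^{-1}.$$

Condition on $\Theta$ and the predictors. By (G2) and $\|\nu_j\|\le L$, we have $\|\mathbf y\|\le C_1\sqrt k$ with probability at least $1-e^{-k}$. For a unit vector $x$, the $4k$ entries of $\mathbf yx$ are independent, with densities at most $\sqrt L$. Comparing with the volume of a ball gives

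$$P(|\mathbf yx|\le2t\sqrt k)\le(C_2t)^{4k}.$$

For $t\le C_1$, the unit sphere has a $(t/C_1)$-net of size at most $(3C_1/t)^k$. For a small constant $t$, a union bound shows that all singular values of $\mathbf y$ lie in $[t\sqrt k,C_1\sqrt k]$ with probability at least $1-2e^{-k}$.

On this event the eigenvalues of $B$ lie in $[c,C]$. With $\kappa=\operatorname{tr}(B)/k_0$, the conditional mean and variance of $V_i$ are

$$\kappa\sigma_i^2+\frac{(O\nu_i)^{\mathsf T}BO\nu_i}{k_0}\qquad\text{and}\qquad\frac{2\sigma_i^4\|B\|_{\mathrm{HS}}^2+4\sigma_i^2|BO\nu_i|^2}{k_0^2}.$$

Both claims follow. ∎

*Proof of Lemma 2.* Conditional independence is immediate from (5). Write $\Lambda=\Lambda_1+\Lambda_2$, where $\Lambda_1$ retains the first $k$ eigenvalues. Since $R_k\le\operatorname{rank}(\Gamma)-k$, the rank is at least $2k$.

Let $\Xi_1$ have columns $\zeta_j$, $j\in I_1$, and let $\Xi_2$ have rows $\zeta_j^{\mathsf T}$, $j\in I_2$. Let $D_1$ and $D_2$ be the diagonal matrices of the corresponding $\sigma_j$. Almost surely, $\Lambda\Xi_1$ has rank $2k$. Let the columns of $O$ be an orthonormal basis of its range, so that $\Lambda\Xi_1D_1=OB_0$ with $B_0$ invertible. Then

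$$G_{I_2,I_1}=D_2\Xi_2OB_0,\qquad (G_{I_2,I_1})^\dagger=B_0^{-1}(D_2\Xi_2O)^\dagger,$$

because $D_2\Xi_2O$ has full column rank almost surely. Substituting in (5) gives

$$V_i=\frac{\sigma_i^2\,\zeta_i^{\mathsf T}B\zeta_i}{\operatorname{tr}\Lambda_2},\qquad B=\Lambda-O(D_2\Xi_2O)^\dagger D_2\Xi_2\Lambda. \tag{12}$$

The trace-class operator $B$ is the error of a two-sided sketch of $\Lambda$. We bound it as in Halko, Martinsson and Tropp (2011) and Tropp et al. (2017).

Let $\Lambda_\perp=(I-OO^{\mathsf T})\Lambda$. Let $P_k$ extract the first $k$ coordinates, and put $\Xi_{11}=P_k\Xi_1$, which is $k\times2k$. The operator

$$\Lambda\Xi_1\Xi_{11}^\dagger P_k=\Lambda_1+\Lambda_2\Xi_1\Xi_{11}^\dagger P_k$$

has its range in that of $O$. By optimality of the orthogonal projection, (G1) and (G2),

$$\|\Lambda_\perp\|_{\mathrm{HS}}\le\|\Lambda_2\|_{\mathrm{HS}}+\|\Lambda_2\Xi_1\|_{\mathrm{HS}}\|\Xi_{11}^\dagger\|\le C\|\Lambda_2\|_{\mathrm{HS}}$$

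with probability at least $1-Ce^{-ck}$.

Since $(D_2\Xi_2O)^\dagger D_2\Xi_2O=I$, both occurrences of $\Lambda$ in the formula for $B$ may be replaced by $\Lambda_\perp$. Given $\Xi_1$, the matrix $\Xi_2O$ is standard Gaussian of size $4k\times2k$. A second application of (G1) and (G2) gives

$$\|B\|_{\mathrm{HS}}\le\|\Lambda_\perp\|_{\mathrm{HS}}+L\|(\Xi_2O)^\dagger\|\,\|\Xi_2\Lambda_\perp\|_{\mathrm{HS}}\le C\|\Lambda_2\|_{\mathrm{HS}},$$

again with probability at least $1-Ce^{-ck}$.

The operator $B-\Lambda_2$ has rank at most $3k$. On the same event, therefore,

$$|\operatorname{tr}B-\operatorname{tr}\Lambda_2|\le\sqrt{3k}\,\|B-\Lambda_2\|_{\mathrm{HS}}\le C(k/R_k)^{1/2}\operatorname{tr}\Lambda_2.$$

For large $C_0$, the ratio $\kappa=\operatorname{tr}B/\operatorname{tr}\Lambda_2$ lies in $[1/2,3/2]$. By (12), $V_i$ has conditional mean $\kappa\sigma_i^2$. Its conditional variance is at most

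$$2L^2\|B\|_{\mathrm{HS}}^2/(\operatorname{tr}\Lambda_2)^2\le C/R_k.\qquad∎$$

### A.5. *Proof of Lemma 3.*

In the norm $|\cdot|_\alpha$, the set $\Phi$ is a translate of an ellipsoid with semiaxes $j^{-\gamma/2}$, $j>q$, each repeated $q$ times. The entropy bound for ellipsoids (Kolmogorov and Tikhomirov (1959)) gives

$$\log|\mathcal N|\le C\delta^{-2/\gamma}=Ca_2^{-2/\gamma}d. \tag{13}$$

The definition of $d$ implies $d\ge n^{1/(\gamma+1)}$ and $nM\delta^2\ge d$. In particular, $(nM)^{-1/2}\le\delta$.

Fix $\phi^\circ\in\mathcal N$ with $|\phi^\circ-\phi|_\alpha\le\delta$. We consider two kinds of tests. If $\phi'=\phi^\circ$, put $t=0$; we show that such a test is unlikely to reject. If $\phi''=\phi^\circ$, put $t=b$; we show that one choice of $(J,\omega)$ is likely to reject. In both cases $\langle\phi^\circ,X\rangle=U+tHZ$.

*The signal.* Let $\operatorname{cov}_u$ and $\operatorname{var}_u$ be conditional on $U=u$ and $Z\in[-\rho,\rho]^q$. Define

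$$\chi(u)=\operatorname{cov}_u\{\omega^{\mathsf T}Z,\ g(u+tHZ)\}.$$

If $t=0$, then $\chi=0$. Suppose $t=b$. Since $\|H\|\ge q^{-1/2}$, Assumption 1 provides $u_0\in[-1,1]^q$ such that $a=H^{\mathsf T}\nabla g(u_0)$ satisfies $|a|\ge q^{-1/2}/L$. Choose $J$ with $u_0$ in its closure, and $\omega$ within $\rho$ of $a/|a|$.

Let $s'=\min(s-1,1)$, and note that $b\le2$. For $u\in J$, the function

$$z\mapsto g(u+bHz)-b|a|\,\omega^{\mathsf T}z$$

has gradient at most $Cb\rho^{s'}$ in norm on $[-\rho,\rho]^q$, where $C$ does not depend on $\rho$. By Assumption 2, the conditional density of $Z$ is at least $K^{-2}$ times the uniform density on this cube. Hence $\operatorname{var}_u(\omega^{\mathsf T}Z)\ge\rho^2/(3K^2)$, and

$$\chi(u)\ge b\rho^2\{|a|/(3K^2)-C\rho^{s'}\}\ge c_0b,\qquad u\in J, \tag{14}$$

for sufficiently small constants $\rho$ and $c_0$. These are now fixed. Further constants may depend on them, but not on $a_1$ or $a_2$ until those are chosen.

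*One cell.* Condition on the set of retained observations and on their values $U_i$, and write $E'$ for this conditional expectation. The retained observations remain independent. Decompose

$$V_i=g(U_i+tHZ_i)+r_i+\{V_i-E(V_i\mid X_i)\}.$$

Here $|r_i|\le C|\langle\phi-\phi^\circ,X_i\rangle|+L\delta$. Apply the moment bound of Assumption 2 to each normalized component of $\phi-\phi^\circ$, and use the density lower bound for the conditioning event. This gives $E'r_i^2\le C\delta^2$.

Write $T=T_1T_2$ for the two factors in (6), and note that $|T_1|\le C$. The conditional mean of $\omega^{\mathsf T}Z$, as a function of $u$, is a ratio of two integrals of $p(u,z)$. It has bounded $C^{q/2}$ norm by Assumption 2. The cell has side at most $n^{-1/q}$, and $(c_i)$ annihilates the Taylor polynomials of this function and of $g$. Consequently,

$$|E'T_1|\le Cn^{-1/2},\qquad \Big|\sum_ic_ig(U_i)\Big|\le Cn^{-s/q}\le CM^{-1/2}.$$

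Since $g$ is Lipschitz and $\delta\le b$, it follows that $E'T_2^2\le C(M^{-1}+b^2)$. By independence,

$$E'T=\sum_ic_i^2\operatorname{cov}'(\omega^{\mathsf T}Z_i,V_i)+E'T_1\,E'T_2.$$

The term $V_i-E(V_i\mid X_i)$ does not contribute to these covariances. Using $(nM)^{-1/2}\le\delta\le b/a_1$, we obtain

$$\Big|E'T-\sum_ic_i^2\chi(U_i)\Big|\le Cb(a_1^{-1}+n^{-1/2}),\qquad E'T^2\le C(M^{-1}+b^2). \tag{15}$$

*One test.* Different cells are conditionally independent. By (15), a block average has conditional variance at most

$$C(M^{-1}+b^2)/h_0\le C(\delta^2+b^2)/a_1\le2Cb^2/a_1.$$

Choose $a_1$ large. For large $n$, (14), (15) and Chebyshev's inequality show that each block average falls on the wrong side of $c_0b/2$ with conditional probability at most $1/8$.

There are at least $n$ cells, and each receives a given observation with probability at least $c/n$. The expected number of cells with at least $m_0$ retained observations is therefore at least $c'n$. Changing one observation changes this number by at most one. By the bounded differences inequality, it is at least $c'n/2$ outside an event of probability $e^{-cn}$. Also,

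$$n/h_0\ge\min(n,nM\delta^2)/(4a_1)\ge d/(4a_1).$$

For large $n$ there are then at least $cd/a_1$ blocks. By Hoeffding's inequality, each test under consideration errs with probability at most $2e^{-cd/a_1}$.

*Conclusion.* We have considered at most $C|\mathcal N|$ tests. By (13), we can choose $a_2$ so large that all of them are correct with probability at least $1-Ce^{-cd}$. On that event, $\phi^\circ$ is not rejected, while every $\phi'$ with $|\phi'-\phi^\circ|_\alpha\ge a_1\delta$ is rejected. Hence $|\hat\phi-\phi|_\alpha\le(a_1+1)\delta$. By Hölder's inequality,

$$\|\hat\phi-\phi\|^2\le|\hat\phi-\phi|_\alpha^{4\beta/\gamma}\Big\{\sum_{l,j}j^{2\beta}(\hat\phi_{lj}-\phi_{lj})^2\Big\}^{\alpha/\gamma}\le Cd^{-2\beta}.$$

The loss never exceeds $2q$. By (7), the risk is at most $Cd^{-2\beta}+Ce^{-cd}\le C'r_n(M)$. ∎

### A.6. *Proofs of Theorem 2 and the corollaries.*

*Proof of Theorem 2.* Let $n'=|I_3|$, so that $n/2\le n'\le n$.

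For (a), if $R_k\ge C_0k$, then $M_k\le2R_k$ and Lemma 2 applies. Otherwise $M_k\le(1+C_0)k_0$, and Lemma 1 applies with $\nu=0$. In either case, outside an event of probability $Ce^{-cn}$, the $V_i$ have conditional mean $\kappa g(\langle\phi,X_i\rangle)$ and conditional variance at most $C/M_k$. The link $\kappa g$ satisfies Assumption 1 with a larger constant. Apply Lemma 3 conditionally on $\mathcal T$, with this constant and sample size $n'$. The exceptional event contributes at most $Ce^{-cn}\le C'n^{-2\beta}$ to the risk.

For (b), use (4) with $k_0=k$, followed by Section 4.2 with $M=n'$. This value is admissible because $s\ge q/2$, and the procedure does not depend on $\Gamma$. By Lemma 1, the conditional variance is at most $C/n'$, and the bias is at most $C/n'=C(n'M)^{-1/2}$. Lemma 3 gives risk at most $Cr_{n'}(n')$. Since $\gamma>1$, this is of order $n^{-4\beta/(\gamma+1)}$. ∎

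*Proof of Corollary 1.* Part (a) and the upper bound in (c) follow from Theorems 1 and 2(b).

In (b), we have $\sum_{j>k}\lambda_j\asymp\log^{1-a}k$ and $\sum_{j>k}\lambda_j^2\asymp k^{-1}\log^{-2a}k$. Hence $M_k\asymp k\log^2k$, and Theorems 1 and 2(a) give the same order.

For the lower bound in (c), let $S_k=\sum_{j>k}\lambda_j>0$. By Cauchy–Schwarz,

$$S_k-S_{2k}\le\Big(k\sum_{j>k}\lambda_j^2\Big)^{1/2}=S_k(k/R_k)^{1/2}.$$

Suppose $R_k\ge k\log^{2+\epsilon}k$ for all large $k$ of the form $2^l$. Then $S_{2^{l+1}}\ge S_{2^l}(1-Cl^{-1-\epsilon/2})$ for all large $l$. The infinite product of these factors is positive, which contradicts $S_k\to0$. Thus $M_{2n}\le Cn\log^{2+\epsilon}n$ for infinitely many $n$. For those $n$, Theorem 1 gives

$$\mathcal R_n(\Gamma)\ge c(n\log^{1+\epsilon/2}n)^{-4\beta/(\gamma+1)},$$

which eventually exceeds the stated bound. ∎

*Proof of Corollary 2.* For the upper bound, use (4) with $k_0=\min(k,m)$, and then Lemma 3 with $M=k_0$. This estimator does not depend on $\Gamma$.

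For the lower bound, let $\Lambda=\operatorname{diag}(j^{-2}:j\le m)$. If $m\le2k$, then $R_k\le k$. If $m>2k$, then $\sum_{j>k}\lambda_j\le1/k$ and $\sum_{j>k}\lambda_j^2\ge k(2k)^{-4}$, so $R_k\le16k$. These bounds hold for every $k\ge1$, and $M_k\le m$ always. Hence $M_{2n}\le34\min(m,n)$.

Let $\Gamma=O\Lambda O^{\mathsf T}$, with $O$ uniformly distributed on the orthogonal group. Two $n$-tuples in $\mathbb R^m$ with the same Gram matrix differ by an orthogonal map. Under this mixture, the responses can therefore be simulated from $G$: choose any tuple with Gram matrix $G$, and apply an independent uniform orthogonal map. So the risk of an arbitrary estimator, averaged over $O$, equals the risk of an inner-product estimator under $\Lambda$. Theorem 1 completes the proof. ∎

*Proof of Corollary 3.* Let $\psi_j$ be the eigenfunctions of $\Gamma$. By the strong law of large numbers and $\|\nu(X_i)\|\le L$,

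$$V_i=\lim_{J\to\infty}\frac1J\sum_{j\le J}\frac{\langle Y_i,\psi_j\rangle^2}{\lambda_j}=g(\langle\phi,X_i\rangle)$$

almost surely. Apply Lemma 3 with $M=n^{2s/q}$. ∎
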